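\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rotdim}{rotdim}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Var}{Var}
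\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title[The dimension of maximum variance unfolding]{Counting the dimensions of maximum variance unfolding: The Colin de Verdi\`ere number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many dimensions the output of maximum variance unfolding can have on a given neighborhood graph $G$. A unique optimal embedding has dimension at most the Colin de Verdi\`ere number $\mu(G)$. This is attained on every connected graph except $K_{3,3}$, where the answer is $3$. Without uniqueness, the same number is the sharp bound on the number of independent features shared by all optimal embeddings. We use our methods to characterize the graphs of rotational dimension at most three and at most four. We also show that data on any surface of Euler genus $\gamma$ have an optimal embedding in dimension $2\gamma+3$.
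\end{abstract}
\subjclass{Primary 68T05; Secondary 05C50, 90C22, 62R30.}
\keywords{Maximum variance unfolding, graph Laplacian, rotational dimension, Colin de Verdi\`ere number}
\maketitle

\section{Introduction}
Many methods for dimensionality reduction start from a neighborhood graph $G$ on the data, together with the distances between neighbors. Maximum variance unfolding (MVU)~\cite{WS} places the points in a Euclidean space so that their variance is as large as possible, while no pair of neighbors moves further apart. The target dimension is not an input. Leaving it free is what makes the problem a semidefinite program, and the dimension is read off afterwards as the rank of the optimal Gram matrix.

The method rests on the expectation that pulling the data apart makes them low-dimensional, but nothing in the program enforces this. It is therefore a basic question how large the dimension of the output can be, and which property of $G$ controls it.

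\subsection{Motivation}
The known general bounds are of order $\sqrt{|E|}$, where $E$ is the edge set~\cite{Bar,Pat}, or $\tw(G)+1$, where $\tw$ is the tree-width~\cite{GHW08,GHW11}. On a two-dimensional mesh with $n$ points both are of order $\sqrt n$, so they do not explain a low-dimensional output. The exact worst case has been characterized only when it is at most two~\cite{GHW11}.

By duality, the linear functions of an optimal embedding are eigenvectors of a weighted graph Laplacian~\cite{SBXD}. This suggests a comparison with the Colin de Verdi\`ere number $\mu(G)$, which is a maximal eigenvalue multiplicity. However, $\mu(G)$ only counts eigenspaces that satisfy a transversality condition. The optimal Laplacian need not satisfy it, and its eigenspace can be much larger than the part that the embedding uses. Our contribution is to show that $\mu(G)$ is the exact answer nevertheless, whenever the program determines its output.

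\subsection{Overview of results}
Let $G$ be a connected graph with $n\ge2$ vertices, and put
\begin{equation}\label{eq:mustar}
\mu^*(G)=\begin{cases}\mu(G)&\text{if }G\ne K_{3,3},\\ 3&\text{if }G=K_{3,3}.\end{cases}
\end{equation}
An instance of MVU consists of masses on the vertices and lengths on the edges. In Sections~\ref{sec:unique} and~\ref{sec:general} we show the following, for every $G$:
\begin{itemize}
\item In Theorem~\ref{thm:unique}, that some instance has a unique solution of dimension $d$ if and only if $d\le\mu^*(G)$.
\item In Theorem~\ref{thm:two}, that every instance has two solutions, possibly equal, which share at most $\mu^*(G)$ linearly independent features.
\end{itemize}
When there are several solutions, one may also ask for the one of least dimension. Its worst case is the \emph{rotational dimension} $\rotdim(G)$ of~\cite{GHW11}, which we study in Sections~\ref{sec:least} and~\ref{sec:surfaces}:
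\begin{itemize}
\item Theorem~\ref{thm:rot} shows that $\rotdim(G)\ge\mu^*(G)$, with equality if $\mu(G)\le4$ or $\mu(G)\ge n-3$. This characterizes the graphs of rotational dimension at most three, and at most four.
\item Theorem~\ref{thm:genus} shows that $\rotdim(G)\le2\gamma+3$ if $G$ can be drawn without crossings on a surface of Euler genus $\gamma$. Theorem~\ref{thm:continuum} gives the same bound for the large-sample limit of MVU on any compact surface.
\end{itemize}
We do not decide whether $\rotdim(G)=\mu(G)$ in the remaining range $5\le\mu(G)\le n-4$.

\section{Earlier work}
MVU is due to Weinberger and Saul~\cite{WS}. We use the version with inequality constraints, as in~\cite{SBXD,GHW11,AP}. Sun, Boyd, Xiao and Diaconis~\cite{SBXD} identified it as the dual of maximizing the spectral gap of a graph Laplacian. Arias-Castro and Pelletier~\cite{AP} derived its large-sample limit and solved it for manifolds isometric to a convex set, see also~\cite{AJP}. They asked what can be said about the solutions on other manifolds.

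The closest work is that of G\"oring, Helmberg and Wappler~\cite{GHW08,GHW11}. They introduced the rotational dimension, proved that it is monotone under taking minors and at most $\tw(G)+1$, and characterized the graphs for which it is at most two. These characterizations agree with those for $\mu$~\cite{CdV,HLS}, which raises the question of how the two parameters are related. We know of no earlier general inequality between them, in either direction. Our Lemma~\ref{lem:fold} uses their idea of folding an embedding along a separator.

In rigidity theory, Connelly~\cite{Con} certifies uniqueness of a configuration by a positive semidefinite stress matrix of maximal rank, together with a condition on the edge directions. We use a certificate of the same kind. Laurent and Varvitsiotis~\cite{LV}, and Oba and Tanigawa~\cite{OT}, relate such certificates to the Strong Arnold Property and to the positive semidefinite relatives of $\mu$. Their characterizations concern nondegenerate or certified configurations. A unique solution need not have a certificate, and a main step here is to produce one nearby. The exception $K_{3,3}$ also occurs in Pendavingh's bound $\binom{\mu(G)+1}{2}\le|E|$~\cite{Pen}, and our treatment of bipartite matrices with zero diagonal parallels his.

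For $\mu$ itself, the bound $2\gamma+3$ on surfaces follows from work of Besson and Colin de Verdi\`ere, and has a combinatorial proof in~\cite{LLP}. This does not bound the rotational dimension. Our proof for that parameter extends van der Holst's argument for planar graphs~\cite{Hol}.

\subsection{Main motivating application}\label{sec:application}
MVU is also used to locate points from an incomplete list of distances, for instance in sensor networks~\cite{WSZS}. The unknown points $y_1,\dots,y_n$ affinely span $\R^d$, and we observe $\|y_i-y_j\|$ for the edges $ij$ of $G$. We say that MVU \emph{recovers} the points if they form its only solution, up to rigid motions. Theorem~\ref{thm:unique} tells exactly which measurement graphs allow this. If $d>\mu^*(G)$, recovery fails for every configuration and every choice of masses. If $d\le\mu^*(G)$, it succeeds for some.

\section{Basic mathematical objects and theory}
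Here we fix the notation and state the known results that we use. Throughout, $G=(V,E)$ is a simple connected graph with $n=|V|\ge2$. For symmetric matrices, $\ip AB=\operatorname{tr}(AB)$, and $M_A$ is the principal submatrix of $M$ indexed by $A\subset V$. The all-ones vector is $\one$.

\subsection{The unfolding problem}
An \emph{instance} is a pair $(s,b)$ of masses $s\in(0,\infty)^V$, with $\sum_is_i=1$, and squared lengths $b\in[0,\infty)^E$. The problem is to find points $y_i\in\R^n$, $i\in V$, that
\[
\text{maximize }\sum_is_i\|y_i\|^2\quad\text{subject to}\quad\sum_is_iy_i=0,\qquad\|y_i-y_j\|^2\le b_{ij}\quad(ij\in E).
\]
We identify a configuration with its Gram matrix $X=(y_i\cdot y_j)$. Write $S=\diag(s)$ and
\[
\cC=\{X\succeq0:Xs=0\},\qquad\cD(X)=(X_{ii}+X_{jj}-2X_{ij})_{ij\in E}.
\]
Then we maximize $\ip SX$ over $X\in\cC$ with $\cD(X)\le b$. The set of maximizers is denoted by $F(s,b)$, and its elements are called \emph{solutions}. Since $G$ is connected, this set is non-empty, compact and convex.

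The \emph{dimension} of a solution is its rank. Its \emph{features} are the linear functions $i\mapsto v\cdot y_i$, and they form the range $\ran X\subset\R^V$. We write $r_{\min}(s,b)$ and $r_{\max}(s,b)$ for the least and largest dimension of a solution.

\begin{definition}[\cite{GHW11}]
The \emph{rotational dimension} of $G$ is $\rotdim(G)=\max_{s,b}r_{\min}(s,b)$.
\end{definition}

\subsection{The Colin de Verdi\`ere number}
Let $\cM(G)$ be the set of symmetric $V\times V$ matrices $M$ that have exactly one negative eigenvalue, counted with multiplicity, and satisfy $M_{ij}<0$ for $ij\in E$ and $M_{ij}=0$ for distinct non-adjacent $i,j$. Such a matrix has the \emph{Strong Arnold Property} (SAP) if $Y=0$ is the only symmetric matrix with $MY=0$ that vanishes on the diagonal and on $E$.

\begin{definition}[\cite{CdV}]
The number $\mu(G)$ is the largest value of $\dim\ker M$ over all $M\in\cM(G)$ with the SAP. We write $\kappa(G)$ for the largest value over all of $\cM(G)$.
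\end{definition}

Theorems~\ref{thm:unique} and~\ref{thm:two} only need this definition. For the later theorems we use the following facts.
\begin{enumerate}[label=\textbf{(F\arabic*)},ref=(F\arabic*),leftmargin=*]
\item\label{F:small} We have $\mu(G)\le1,2,3,4$ if and only if $G$ is, respectively, a path, outerplanar, planar, linklessly embeddable in $\R^3$~\cite{CdV,RST,LS}.
\item\label{F:holst} If $M\in\cM(G)$ and $x$ has inclusion-minimal support among the non-zero vectors of $\ker M$, then $\{i:x_i>0\}$ and $\{i:x_i<0\}$ induce connected subgraphs~\cite{Hol}.
\item\label{F:SS} If $G$ is $4$-connected and linklessly embeddable, then every $M\in\cM(G)$ has the SAP~\cite{SS}.
\item\label{F:YD} Linkless embeddability is preserved by taking minors, and by replacing a vertex of degree three with a triangle on its neighbors~\cite{RST,HLS}.
\item\label{F:GHW} Paths have rotational dimension at most $1$, and outerplanar graphs at most $2$~\cite{GHW11}.
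\end{enumerate}

\subsection{Graph Laplacian}
For $w\in\R^E$, the weighted graph Laplacian is
\[
L_w=\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad\text{so that}\qquad\ip{L_w}X=w\cdot\cD(X).
\]
The next lemma is the duality of~\cite{SBXD,GHW11} in the form that we need. We write $s^\perp=\{x:s\cdot x=0\}$.

\begin{lemma}\label{lem:dual}
Let $w\in(0,\infty)^E$ and $M=L_w-S$. Then $M\in\cM(G)$ if and only if $x^TMx\ge0$ for all $x\in s^\perp$. In that case $\ker M=\{x\in s^\perp:x^TMx=0\}$, and for every $X_0\succeq0$ with $MX_0=0$,
\begin{equation}\label{eq:face}
F(s,\cD(X_0))=\{X\succeq0:MX=0,\ \cD(X)=\cD(X_0)\}.
\end{equation}
\end{lemma}

Note that every $M\in\cM(G)$ with $M\one=-s$ is of this form, with $w_{ij}=-M_{ij}$.

\begin{definition}
A subspace $W\subset\R^V$ is \emph{rigid} if $Y=0$ is the only symmetric matrix with $\ran Y\subset W$ and $\cD(Y)=0$.
\end{definition}

This is Connelly's condition that the edge directions lie on no conic at infinity~\cite{Con}. It is an open condition on $W$, and it forces $\binom{\dim W+1}2\le|E|$.

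\section{Main results}
We can now state our results. The proofs are in the appendices.

\subsection*{General structure of results}
If $\ker M$ is rigid, the set \eqref{eq:face} is a single point. The lower bounds follow by rescaling a Colin de Verdi\`ere matrix so that its kernel becomes rigid. For the upper bounds we avoid the optimal Laplacian of the given instance. We pass instead to another instance, whose solutions have at least the same dimension and whose Laplacian has better properties.

\subsection{Unique solutions}\label{sec:unique}
Recall the definition \eqref{eq:mustar} of $\mu^*$.

\begin{theorem}\label{thm:unique}
Let $G$ be connected and let $d\ge0$ be an integer. There is an instance on $G$ whose solution is unique and has dimension $d$ if and only if $d\le\mu^*(G)$.
\end{theorem}

\begin{remark}
The upper bound assumes neither generic lengths nor strict complementarity, and it applies in particular to equal masses. In the lower bound the masses can be taken rational, so they can be read as multiplicities of equally weighted data points.
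\end{remark}

\begin{remark}
For connected $G\ne K_{3,3}$, the theorem is also a definition of $\mu(G)$ that mentions neither eigenvalues nor transversality.
\end{remark}

\subsection{General instances}\label{sec:general}
If there are several solutions, then $\mu(G)$ does not bound the dimension of each of them.

\begin{example}
Let $G$ be the star $K_{1,m}$, $m\ge3$, with equal masses and unit lengths. The solutions are the configurations with the center at the origin and the leaves at unit vectors that sum to zero. Hence $r_{\max}=m-1$, while $\mu(G)=2$.
\end{example}

The extra dimensions in this example come from an arbitrary choice among the solutions. The next theorem shows that this is always so.

\begin{theorem}\label{thm:two}
Every instance on a connected graph $G$ has solutions $X_1,X_2$, possibly equal, such that
\[
\dim(\ran X_1\cap\ran X_2)\le\mu^*(G).
\]
In particular $2r_{\min}(s,b)-r_{\max}(s,b)\le\mu^*(G)$.
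\end{theorem}

Together with Theorem~\ref{thm:unique}, this counts the features that MVU returns regardless of how ties are broken.

\begin{corollary}
For every connected graph $G$,
\[
\max_{s,b}\ \dim\bigcap_{X\in F(s,b)}\ran X=\mu^*(G).
\]
\end{corollary}

\subsection{Solutions of least dimension}\label{sec:least}
\begin{theorem}\label{thm:rot}
For every connected graph $G$,
\begin{equation}\label{eq:sandwich}
\mu^*(G)\le\rotdim(G)\le\frac{\mu^*(G)+\kappa(G)}2.
\end{equation}
If $\mu(G)\le4$ or $\mu(G)\ge n-3$, then $\rotdim(G)=\mu^*(G)$.
\end{theorem}

With \ref{F:small} we obtain the next two cases after those of~\cite{GHW11}.

\begin{corollary}
Let $G$ be connected. Every instance on $G$ has a solution in $\R^3$ if and only if $G$ is planar or equal to $K_{3,3}$. Every instance has a solution in $\R^4$ if and only if $G$ is linklessly embeddable.
\end{corollary}

\section{Unfolding data on surfaces}\label{sec:surfaces}
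In this section the data lie on a surface, which may be curved and need not be orientable. The \emph{Euler genus} of a closed connected surface is $\gamma=2-\chi$, where $\chi$ is the Euler characteristic. For a surface with boundary, we first close each boundary circle with a disk.

\begin{theorem}\label{thm:genus}
If the connected graph $G$ embeds in a surface of Euler genus $\gamma$, then every instance on $G$ has a solution of dimension at most $2\gamma+3$.
\end{theorem}

\begin{remark}
The $N\times N$ grid on a torus has tree-width at least $N$, while the theorem gives the bound $7$. Since $\rotdim(K_m)=m-1$, the theorem is sharp for the sphere and the projective plane, which contain $K_4$ and $K_6$. For large $\gamma$, embedded complete graphs~\cite{Rin} show that the bound must grow at least like $\sqrt\gamma$.
\end{remark}

The large-sample limit of MVU is the following problem~\cite{AP}. Given a compact manifold $\Sigma$ with intrinsic distance $d_\Sigma$ and a probability measure $\nu$ on it, maximize
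\[
\Var_\nu(f)=\frac12\iint\|f(x)-f(x')\|^2\,{\rm d}\nu(x)\,{\rm d}\nu(x')
\]
over maps $f$ that are $1$-Lipschitz for $d_\Sigma$. In~\cite{AP} the target is a fixed $\R^p$. We allow all of $\ell^2$.

\begin{theorem}\label{thm:continuum}
Let $\Sigma$ be a compact connected Riemannian surface of Euler genus $\gamma$, possibly with smooth boundary, and let $\nu$ be any Borel probability measure on $\Sigma$. Then the supremum of $\Var_\nu(f)$ over $1$-Lipschitz maps $f:\Sigma\to\ell^2$ is attained by a map into $\R^{2\gamma+3}$.
\end{theorem}

Thus the number of coordinates needed to reach the optimal variance is bounded by the topology alone, whatever the curvature and the sampling distribution.

\section{Final remarks}
We have determined, for every graph, the largest dimension of a unique MVU solution and the largest number of features common to all solutions. Both equal the Colin de Verdi\`ere number, with the single exception $K_{3,3}$.

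For the rotational dimension, our lower bound holds on all graphs, but we have matched it only for small and large $\mu$, and more generally when $\kappa(G)\le\mu^*(G)+1$. By Theorem~\ref{thm:two}, an instance with $r_{\min}=\mu^*(G)+k$, $k\ge1$, would also have solutions of dimension at least $\mu^*(G)+2k$. We do not know whether such instances exist. It would also be of interest to find the best dependence on $\gamma$ in Theorem~\ref{thm:genus}, and an efficient algorithm for the solution that it provides.

\appendix

\section{Preliminaries on Laplacians and instances}

\subsection{Proof of Lemma~\ref{lem:dual}}
We have $M\one=-s$. Hence the decomposition $\R^V=\R\one\oplus s^\perp$ is orthogonal for the bilinear form $M$, and $\one^TM\one=-1$. This gives the equivalence and the formula for the kernel. In particular, $X\succeq0$ and $MX=0$ imply $X\in\cC$.

Let $b=\cD(X_0)$. Every $X\in\cC$ is a sum of matrices $xx^T$ with $x\in s^\perp$, so $\ip MX\ge0$, with equality if and only if $MX=0$. For feasible $X$ we get
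\[
\ip SX=w\cdot\cD(X)-\ip MX\le w\cdot b.
\]
Since $w>0$, equality holds exactly when $\cD(X)=b$ and $MX=0$. It holds for $X_0$, and \eqref{eq:face} follows.\qed

\subsection{Sign properties}
Let $M\in\cM(G)$, and let $A\subset V$ induce a connected subgraph. By the Perron--Frobenius theorem, the least eigenvalue of $M_A$ is simple and has a positive eigenvector. Further, if $M_A\succ0$, then all entries of $M_A^{-1}$ are positive.

\begin{lemma}\label{lem:sign}
Let $M\in\cM(G)$.
\begin{enumerate}[label=(\roman*)]
\item Every non-zero vector in $\ker M$ has entries of both signs.
\item Let $\phi\ge0$ be non-zero with $\phi^TM\phi\le0$. If $A\subset V$ is disjoint from the support of $\phi$ and has no edge to it, then $M_A\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel is orthogonal to the positive eigenvector of $M$, which gives (i). For (ii), suppose that $\psi$ is supported on $A$ and $\psi^TM\psi<0$. As $M$ has only one negative eigenvalue, it is positive semidefinite on the hyperplane $\{x:\psi^TMx=0\}$. This hyperplane contains $\phi$, so $\phi$ is $M$-orthogonal to all of it, and also to $\psi$. Thus $M\phi=0$, contrary to (i).
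\end{proof}

\subsection{Limits, extreme points and minors}
The following facts are standard. Part (ii) is the argument of~\cite{Bar,Pat}, and part (iii) is from~\cite{GHW11}.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $b^k\to b$, then $r_{\min}(s,b^k)\ge r_{\min}(s,b)$ for all large $k$.
\item The range of an extreme point of $F(s,b)$ is rigid.
\item Let $H$ be a connected minor of $G$. For every instance on $H$ there is an instance on $G$, and a bijection between their solutions that preserves dimension.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Any sequence $X^k\in F(s,b^k)$ is bounded, and its limit points are feasible for $b$. If $X\in F(s,b)$ and $0<\theta<1$, then $\theta X$ is feasible for $b^k$ when $k$ is large. Hence the limit points are optimal, and rank does not increase in a limit.

(ii) If $\ran Y\subset\ran X$ and $\cD(Y)=0$, then $X\pm\epsilon Y$ are feasible for small $\epsilon$. Optimality of $X$ gives $\ip SY=0$, so both are solutions, and $Y=0$.

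(iii) As $G$ is connected, we can partition $V$ into connected sets $V_a$, indexed by the vertices of $H$, with an edge between $V_a$ and $V_c$ whenever $ac$ is an edge of $H$. Spread the mass of $a$ evenly over $V_a$, and give the edges inside $V_a$ length zero. An edge between $V_a$ and $V_c$ gets the length of $ac$ if this is an edge of $H$, and otherwise the sum of all lengths in $H$. The feasible configurations of the two instances are then the same, up to repetition of points.
\end{proof}

\section{Proofs of Theorems~\ref{thm:unique} and~\ref{thm:two}}
We write $\cC_1=\{X\in\cC:\ip SX=1\}$, which is compact and convex.

\subsection{Proof of the upper bound in Theorem~\ref{thm:unique}}
Suppose that $F(s,b)=\{X_0\}$, and that $W=\ran X_0$ has dimension $d\ge1$. By Lemma~\ref{lem:basic}(ii), $W$ is rigid. If $G=K_{3,3}$, this gives $\binom{d+1}2\le9$, so $d\le3$.

In general we will construct $M\in\cM(G)$ with a rigid kernel of dimension $d$. Such a matrix has the SAP, because a matrix $Y$ that vanishes on the diagonal and on $E$ has $\cD(Y)=0$. This will prove $d\le\mu(G)$.

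By scaling we may assume $X_0\in\cC_1$. Replacing $b$ by $\cD(X_0)$ only shrinks the feasible set, so we may also assume $b=\cD(X_0)$. We equip $s^\perp$ with the inner product $(x,x')=x^TSx'$, and all norms, distances and orthogonal complements in $s^\perp$ refer to it. Let $\bar L_u$ be the self-adjoint operator on $s^\perp$ with $(x,\bar L_ux')=x^TL_ux'$. Below, $\delta>0$ is small, and the constants in $O(\cdot)$ depend only on $G$, $s$ and $X_0$.

\smallskip
\emph{Step 1: An approximate certificate.}
Let $P$ be a symmetric matrix with $x^TPx=\dist(x,W)^2$ for $x\in s^\perp$. Then $\ip P{X_0}=0$. For $T>0$ and $X\in\cC_1$, define
\begin{align*}
\Psi_T(X)&=\min_{w\in[1,1+T]^E}\big(\ip PX+w\cdot(b-\cD(X))\big)\\
&=\ip PX+\sum_{e\in E}(b_e-\cD(X)_e)-T\sum_{e\in E}(\cD(X)_e-b_e)_+.
\end{align*}
Let $X_T$ maximize $\Psi_T$. Since $\Psi_T(X_T)\ge\Psi_T(X_0)=0$, the last sum is $O(1/T)$ at $X_T$. Every limit point of $X_T$ as $T\to\infty$ is therefore feasible with variance $1$, so it equals $X_0$. The first two terms vanish at $X_0$, and hence $\max\Psi_T\to0$.

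Choose $T$ with $\max\Psi_T\le\delta$. By the minimax theorem there is $w\ge\one$ such that
\[
\ip PX+w\cdot b-\ip{L_w}X\le\delta\qquad\text{for all }X\in\cC_1.
\]
Put $\lambda=w\cdot b-\delta$ and $A=\bar L_w-\lambda I$. Taking $X=xx^T$ for unit vectors $x$ gives
\begin{equation}\label{eq:gap}
(x,Ax)\ge\dist(x,W)^2\qquad\text{for all }x\in s^\perp.
\end{equation}
There is $c>0$, independent of $\delta$, such that $X_0-cxx^T\in\cC$ for all unit vectors $x\in W$. Since $A\succeq0$ and $\ip{L_w-\lambda S}{X_0}=\delta$, we obtain
\begin{equation}\label{eq:small}
(x,Ax)\le\delta/c\qquad\text{for all unit vectors }x\in W.
\end{equation}
We have no upper bound on $w$ as $\delta\to0$, and none will be used.

\smallskip
\emph{Step 2: The low eigenspace.}
By \eqref{eq:gap}, \eqref{eq:small} and the Courant--Fischer theorem, $A$ has $d$ eigenvalues in $[0,\delta/c]$, and all others are at least $1$. Let $Z$ be spanned by the eigenvectors of the former. With respect to $s^\perp=Z\oplus Z^\perp$, write
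\[
A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad
\bar L_u=\begin{pmatrix}B_{11}(u)&B_{12}(u)\\B_{21}(u)&B_{22}(u)\end{pmatrix},
\]
where $\|A_1\|\le\delta/c$ and $A_2\succeq I$. If $d=n-1$, the second block is absent. By \eqref{eq:gap}, unit vectors of $Z$ are within distance $\sqrt{\delta/c}$ of $W$, so $Z\to W$ as $\delta\to0$.

Since $\ip{L_u}Y=u\cdot\cD(Y)$, rigidity of $W$ says that every quadratic form on $W$ is the restriction of some $L_u$, $u\in\R^E$. Surjectivity of a linear map is stable under small perturbations. Hence, for small $\delta$, the map $u\mapsto B_{11}(u)$ is onto the self-adjoint operators on $Z$, and it has a linear right inverse $J$ with $\|J\|=O(1)$.

\smallskip
\emph{Step 3: Correcting the weights.}
For $\|u\|=O(\delta)$ we have $A_2+B_{22}(u)\succeq I/2$, and so
\[
Q(u)=B_{12}(u)\big(A_2+B_{22}(u)\big)^{-1}B_{21}(u)
\]
satisfies $\|Q(u)\|=O(\delta^2)$. For small $\delta$, the continuous map $R\mapsto-A_1+Q(JR)$ therefore sends the ball $\|R\|\le2\delta/c$ of self-adjoint operators on $Z$ into itself. Let $R$ be a fixed point, given by Brouwer's theorem, and put $u=JR$. Then
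\[
A_1+B_{11}(u)-Q(u)=0.
\]
The left side is the Schur complement of the positive definite block $A_2+B_{22}(u)$ in $A+\bar L_u$. Thus $A+\bar L_u=\bar L_{w+u}-\lambda I$ is positive semidefinite, with kernel
\[
W'=\big\{z-(A_2+B_{22}(u))^{-1}B_{21}(u)z:z\in Z\big\}.
\]
This space has dimension $d$ and tends to $W$ as $\delta\to0$. Fix $\delta$ so small that $W'$ is rigid and $w+u>0$. A non-zero $x\in W'$ is not constant, so $\lambda(x,x)=x^TL_{w+u}x>0$. By Lemma~\ref{lem:dual}, the matrix $M=L_{(w+u)/\lambda}-S$ belongs to $\cM(G)$ and has kernel $W'$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:unique}}
Assume first that $G\ne K_{3,3}$. Let $M\in\cM(G)$ have the SAP and a kernel of dimension $\mu(G)$.

\smallskip
\emph{Step 1: We may assume that $G$ is not bipartite, or that some $M_{ii}\ne0$.}
Otherwise $M=\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$, and $B$ has rank one, because $M$ has one negative eigenvalue. By connectivity $B$ has no zero row or column. So $G$ is complete bipartite and $M=-(\xi\eta^T+\eta\xi^T)$, where $\xi$ is positive on one side and zero on the other, and conversely for $\eta$.

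Suppose that one side has $a\ge4$ vertices. The symmetric matrices $Y$ with zero diagonal that are supported on this side form a space of dimension $\binom a2>a$. On this space $MY=0$ amounts to $a$ linear equations, which contradicts the SAP. Hence both sides have at most three vertices.

As $G\ne K_{3,3}$, we may assume that the support of $\xi$ is $\{1\}$ or $\{1,2\}$. Put $\zeta=\xi_1e_1$ in the first case and $\zeta=\xi_1e_1-\xi_2e_2$ in the second. Replacing $\eta$ by $\eta+\epsilon\zeta$ changes only the diagonal of $M$, and makes $M_{11}\ne0$. The new matrix still has one positive and one negative eigenvalue. Its kernel depends continuously on $\epsilon$, so it has the SAP for small $\epsilon$.

\smallskip
\emph{Step 2: Rescaling.}
The set $\mathcal O=\{p\in\R^V:p>0,\ Mp<0\}$ is open, and it contains the positive eigenvector of $M$. For $p\in\mathcal O$, let $M^p=\diag(p)M\diag(p)$. This matrix is in $\cM(G)$, has the SAP, has a kernel of dimension $\mu(G)$, and satisfies $M^p\one<0$.

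Let $Y$ be symmetric with $M^pY=0$ and $\cD(Y)=0$, and put $q_i=Y_{ii}$. Then $2Y_{ij}=q_i+q_j$ whenever $i=j$ or $ij\in E$, so
\[
0=2(M^pY)_{ii}=\sum_jM^p_{ij}(q_i+q_j).
\]
This says that $N(p)q=0$, where
\begin{equation}\label{eq:N}
\begin{split}
N(p)&=M^p+\diag(M^p\one)\\
&=\sum_{ij\in E}M_{ij}p_ip_j(e_i+e_j)(e_i+e_j)^T+2\sum_{i\in V}M_{ii}p_i^2e_ie_i^T.
\end{split}
\end{equation}
If $N(p)$ is invertible, then $q=0$. Hence $Y$ vanishes on the diagonal and on $E$, and the SAP gives $Y=0$. Thus $\ker M^p$ is rigid whenever $\det N(p)\ne0$.

\smallskip
\emph{Step 3: The polynomial $\det N(p)$ is not zero.}
Consider the vectors $e_i+e_j$ for $ij\in E$, and $e_i$ for $M_{ii}\ne0$. A vector orthogonal to all of them changes sign along every edge and vanishes where $M_{ii}\ne0$. By Step~1 it is zero, so these vectors span $\R^V$.

By the Cauchy--Binet formula applied to \eqref{eq:N}, $\det N(p)$ is a sum of non-zero monomials, one for each basis chosen among these vectors. Number the vertices and substitute $p_i=\tau^{3^i}$. Give $e_i+e_j$ the weight $3^i+3^j$, and $e_i$ the weight $2\cdot3^i$. The degree in $\tau$ of the monomial of a basis is then its total weight. The weights are distinct, so by the basis exchange property there is only one basis of maximal weight. Its monomial cannot cancel.

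\smallskip
We can therefore choose $p\in\mathcal O$ with $\det N(p)\ne0$. Since $N(p)$ is the Jacobian of $M^p\one$ with respect to $(\log p_i)_i$, we can also arrange that $M^p\one$ is rational. Scale $p$ so that the entries of $s=-M^p\one$ sum to one. Given $d\le\mu(G)$, take $X_0\succeq0$ of rank $d$ with range in $\ker M^p$. By \eqref{eq:face} and rigidity, $F(s,\cD(X_0))=\{X_0\}$.

Finally, $K_{3,3}$ has $K_4$ as a minor, and $\mu(K_4)=3$. Lemma~\ref{lem:basic}(iii) then gives the required instances on $K_{3,3}$ for $d\le3$.\qed

\subsection{Proof of Theorem~\ref{thm:two}}
Let $X_1$ maximize $\ip XX$ over $F(s,b)$, and let $X_2$ minimize $\ip{X_1}X$ over the same set. Choose $X_0\succeq0$ with range $\ran X_1\cap\ran X_2$. Then $X_0\in\cC$. We claim that $X_0$ is the only solution of the instance $(s,\cD(X_0))$. The first assertion then follows from Theorem~\ref{thm:unique}.

Let $X'$ be a solution of that instance, and put $Y=X'-X_0$. Then $\cD(Y)\le0$ and $\ip SY\ge0$. For $k=1,2$ and small $\epsilon>0$, the inclusion $\ran X_0\subset\ran X_k$ gives
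\[
X_k+\epsilon Y=(X_k-\epsilon X_0)+\epsilon X'\in\cC,
\]
and hence $X_k+\epsilon Y\in F(s,b)$. The choice of $X_2$ implies $\ip{X_1}Y\ge0$. The choice of $X_1$ implies $2\epsilon\ip{X_1}Y+\epsilon^2\ip YY\le0$. Thus $Y=0$, as claimed.

For the second assertion, note that the solution $(X_1+X_2)/2$ has range $\ran X_1+\ran X_2$. Its dimension is at least $2r_{\min}(s,b)-\mu^*(G)$.\qed

\section{Proofs of Section~\ref{sec:surfaces}}
The optimal Laplacian of an instance may give zero weight to many edges. We first show that this does not happen in a suitable worst instance. The approximation in the proof is a case of the theorem of Arrow, Barankin and Blackwell~\cite{ABB}.

\begin{lemma}\label{lem:full}
For every connected $G$ there are masses $s$, a matrix $M\in\cM(G)$ with $M\one=-s$, and $X_0\succeq0$ with $MX_0=0$, such that $r_{\min}(s,\cD(X_0))=\rotdim(G)$. In particular $\rotdim(G)\le\kappa(G)$.
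\end{lemma}
\begin{proof}
Take an instance with $r_{\min}(s,b)=\rotdim(G)\ge1$, scaled to have optimal value $1$. The set $K=\cD(\cC_1)\subset\R^E$ is compact and convex. Let $b^*$ minimize the sum of the coordinates over the non-empty set $\{c\in K:c\le b\}$. Then $F(s,b^*)\subset F(s,b)$, and $b^*$ is the only $c\in K$ with $c\le b^*$.

For $k\ge1$, let $c^k$ minimize $\sum_e\exp(k(c_e-b_e^*))$ over $c\in K$. The minimum is at most $|E|$, so $c^k_e\le b_e^*+k^{-1}\log|E|$ for all $e$. Hence $c^k\to b^*$. By Lemma~\ref{lem:basic}(i) we can fix $k$ with $r_{\min}(s,c^k)=\rotdim(G)$.

By first-order optimality, $c^k$ minimizes $w\cdot c$ over $K$, where $w_e=\exp(k(c_e^k-b_e^*))>0$. Write $c^k=\cD(X_0)$ with $X_0\in\cC_1$, and put $\lambda=w\cdot c^k$, which is positive since $G$ is connected. Then $M=L_{w/\lambda}-S$ satisfies $\ip MX\ge0$ on $\cC_1$, with equality at $X_0$. Lemma~\ref{lem:dual} gives $M\in\cM(G)$ and $MX_0=0$.
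\end{proof}

\subsection{Proof of Theorem~\ref{thm:genus}}
Replace each vertex of degree at least four by a short path, attaching its edges in their order around the vertex. This gives a connected graph of maximum degree at most three in the same surface, with $G$ as a minor. By Lemma~\ref{lem:basic}(iii), we may thus assume that $G$ has maximum degree at most three. By Lemma~\ref{lem:full}, it is enough to show that $U=\ker M$ has dimension at most $2\gamma+3$ for every $M\in\cM(G)$. We may assume $\dim U\ge4$.

For a non-empty connected set $A\subset V$, let $\partial A$ be the set of its neighbors outside $A$, and let
\[
U_A=\{x\in U:x=0\text{ on }A\cup\partial A\}.
\]
If $A=\{v\}$, then $A\cup\partial A$ has at most four vertices, and row $v$ of $Mx=0$ is a non-trivial relation between the values there. So $U_{\{v\}}\ne0$. Fix an inclusion-maximal connected set $A$ with $U_A\ne0$. Then $A\ne V$, so $\partial A\ne\emptyset$.

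Take a non-zero $x\in U_A$ of minimal support. Its support is also minimal in $U$. By Lemma~\ref{lem:sign}(i) and \ref{F:holst}, the sets $V_+=\{x>0\}$ and $V_-=\{x<0\}$ are non-empty and connected.

Let $v\in\partial A$. By maximality $U_{A\cup\{v\}}=0$, so $v$ has a neighbor in $V_+\cup V_-$. Since $x_v=0$, row $v$ of $Mx=0$ shows that it has neighbors in both. Contracting $A$, $V_+$ and $V_-$ thus gives a minor $K_{3,m}$ with $m=|\partial A|$. Euler's formula for bipartite graphs yields $3m\le2(m+3)-4+2\gamma$, that is,
\begin{equation}\label{eq:boundary}
|\partial A|\le2\gamma+2.
\end{equation}
Moreover, $v$ has exactly three neighbors, one in each of $A$, $V_+$ and $V_-$. If $z\in U_A$ vanishes at the neighbor in $V_+$, then by row $v$ it also vanishes at the one in $V_-$, and $z\in U_{A\cup\{v\}}=0$. Therefore $\dim U_A=1$.

It remains to bound the codimension of $U_A$ in $U$. Write $x=x^+-x^-$ with $x^\pm$ the positive and negative parts. Then $(x^+)^TMx^+=(x^+)^TMx^-\le0$, so $M_A\succeq0$ by Lemma~\ref{lem:sign}(ii). A non-zero vector of $U$ supported on $A$ would lie in $\ker M_A$, and would then have only one sign. This is impossible, so the $|A|$ rows of $M$ indexed by $A$ are linearly independent. They are supported on $A\cup\partial A$ and annihilate $U$. Hence the restrictions of vectors in $U$ to $A\cup\partial A$ form a space of dimension at most $|\partial A|$. With \eqref{eq:boundary} we conclude that
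\[
\dim U\le|\partial A|+\dim U_A\le2\gamma+3.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:continuum}}
Let $\Phi$ be the supremum and let $0<\epsilon<1$. The constants in $O(\cdot)$ depend only on the diameter of $\Sigma$. Choose a finite $\epsilon$-net $\mathcal N\subset\Sigma$ with at least two points, and a Borel map $\pi:\Sigma\to\mathcal N$ with $d_\Sigma(x,\pi(x))\le\epsilon$.

Join each pair $p,q\in\mathcal N$ by a path of length at most $d_\Sigma(p,q)+\epsilon$ that is piecewise linear in a fixed smooth triangulation. After subdivision, the union of these paths is a finite simple connected graph embedded in $\Sigma$, whose vertices include $\mathcal N$. Give each edge its Riemannian length, so that the graph has diameter $O(1)$. As masses we take $(1-\epsilon)\pi_*\nu$ plus $\epsilon$ times the uniform distribution on the vertices. The variance of any feasible configuration $y$ is then $\Var_\nu(y\circ\pi)+O(\epsilon)$.

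A $1$-Lipschitz map $f:\Sigma\to\ell^2$ restricts, after centering, to a feasible configuration, and $\Var_\nu(f\circ\pi)=\Var_\nu(f)+O(\epsilon)$. So the optimal value of the instance is at least $\Phi-O(\epsilon)$. By Theorem~\ref{thm:genus} it has a solution $y$ in $\R^{2\gamma+3}$. The map $f_\epsilon=y\circ\pi$ is bounded uniformly in $\epsilon$, and
\[
\|f_\epsilon(x)-f_\epsilon(x')\|\le d_\Sigma(x,x')+3\epsilon,\qquad\Var_\nu(f_\epsilon)\ge\Phi-O(\epsilon).
\]
Along a sequence $\epsilon\to0$, these maps converge on a countable dense set. By the first inequality they then converge uniformly, to a $1$-Lipschitz map $f:\Sigma\to\R^{2\gamma+3}$. By the second, $\Var_\nu(f)=\Phi$.\qed

\section{Proof of Theorem~\ref{thm:rot}}
We need two lemmas for the linklessly embeddable case.

\begin{lemma}\label{lem:fold}
Let $M\in\cM(G)$ satisfy $M\one=-s$, and let $T\subset V$ be such that $M_{V\setminus T}\succeq0$. If $X_0\succeq0$ and $MX_0=0$, then $r_{\min}(s,\cD(X_0))\le|T|+1$.
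\end{lemma}
\begin{proof}
Let $U_0$ consist of the vectors in $\ker M$ that vanish on $T$. If $U_0=0$, then $\dim\ker M\le|T|$ and we are done, so assume $U_0\ne0$.

Let $C_1,\dots,C_m$ be the components $C$ of $G-T$ for which $M_C$ is singular. The kernel of $M_{C_a}$ is spanned by a positive vector $\phi_a$. We extend it by zero and normalize it by $s\cdot\phi_a=1$. Every vector in $U_0$ is a combination of the $\phi_a$, and the quadratic form $M$ vanishes on their span. By the formula for the kernel in Lemma~\ref{lem:dual},
\[
U_0=\Big\{\sum_ac_a\phi_a:\sum_ac_a=0\Big\}.
\]

Let $(y_i)$ have Gram matrix $X_0$. The vector $g=M\phi_1$ is supported on $T$, and it is non-zero by Lemma~\ref{lem:sign}(i). Since $\sum_ig_iy_i=0$, the span $\Lambda$ of $\{y_i:i\in T\}$ has dimension at most $|T|-1$. Write $y_i=y_i'+y_i''$ with $y_i'\in\Lambda$ and $y_i''\perp\Lambda$. The features of $y''$ lie in $U_0$, so
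\[
y_i''=\sum_a\phi_a(i)z_a\qquad\text{for vectors }z_a\text{ with }\sum_az_a=0.
\]
Each $\|z_a\|$ is at most the sum of the others. Hence there is a closed polygon in the plane with these side lengths, that is, vectors $\tilde z_a\in\R^2$ with $\|\tilde z_a\|=\|z_a\|$ and $\sum_a\tilde z_a=0$. Put
\[
\tilde y_i=\Big(y_i',\sum_a\phi_a(i)\tilde z_a\Big)\in\Lambda\oplus\R^2.
\]
The features of $\tilde y$ lie in $\ker M$. An edge meets at most one of the sets $C_a$, so all edge lengths are unchanged. By \eqref{eq:face}, $\tilde y$ is a solution, and its dimension is at most $|T|+1$.
\end{proof}

\begin{lemma}\label{lem:linkless}
Let $G$ be connected and linklessly embeddable, and let $M\in\cM(G)$ have $\dim\ker M\ge5$. Then there is $T\subset V$ with $|T|\le3$ and $M_{V\setminus T}\succeq0$.
\end{lemma}
\begin{proof}
We use induction on $n$, noting that $n\ge6$. By \ref{F:small} and \ref{F:SS}, $G$ is not $4$-connected. Let $T$ be a smallest vertex cut. Then $|T|\le3$, and every vertex of $T$ has a neighbor in every component of $G-T$.

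If $M_{V\setminus T}\succeq0$, we are done. Otherwise $M_{C_0}$ has a negative eigenvalue for some component $C_0$ of $G-T$. Let $C$ be another component. Then $M_C\succ0$, since otherwise Lemma~\ref{lem:sign}(ii), applied to the positive eigenvector of $M_C$, would give $M_{C_0}\succeq0$.

Let $M'$ be the Schur complement of $M_C$ in $M$. It has one negative eigenvalue, and a kernel of the same dimension as $M$. It differs from $M_{V\setminus C}$ only on $T\times T$, where every entry is strictly smaller, as $M_C^{-1}$ has positive entries. Thus $M'\in\cM(G')$, where $G'$ is the connected graph obtained from $G-C$ by making $T$ a clique.

To see that $G'$ is linklessly embeddable, delete the edges of $G$ inside $T$ and contract $C$ to one vertex, whose neighborhood is $T$. If $|T|\le2$, one more contraction gives $G'$. If $|T|=3$, replacing this vertex by a triangle gives $G'$. So \ref{F:YD} applies.

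By induction there is $T'\subset V\setminus C$ with $|T'|\le3$ and $M'_{V\setminus(C\cup T')}\succeq0$. This matrix is the Schur complement of $M_C\succ0$ in $M_{V\setminus T'}$, and hence $M_{V\setminus T'}\succeq0$.
\end{proof}

We can now prove the theorem. The lower bound in \eqref{eq:sandwich} follows from Theorem~\ref{thm:unique}. Take $s$, $M$ and $X_0$ from Lemma~\ref{lem:full}. By \eqref{eq:face}, this instance has $r_{\max}\le\kappa(G)$, so Theorem~\ref{thm:two} gives the upper bound.

Suppose that $\mu(G)\le4$. We must show $\rotdim(G)\le\mu^*(G)$. For $G=K_{3,3}$ this follows from Lemma~\ref{lem:basic}(ii), since a rigid subspace has dimension at most three. For the other graphs we use \ref{F:small}. If $\mu(G)\le2$, the bound is \ref{F:GHW}. If $\mu(G)=3$, it is Theorem~\ref{thm:genus} with $\gamma=0$. If $\mu(G)=4$, then either $\dim\ker M\le4$, or Lemmas~\ref{lem:linkless} and~\ref{lem:fold} apply. In both cases $\rotdim(G)=r_{\min}(s,\cD(X_0))\le4$.

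Finally, suppose that $\mu(G)\ge n-3$ and $G\ne K_{3,3}$. If $G$ is complete, then $\kappa(G)=\mu(G)=n-1$. Otherwise no matrix in $\cM(G)$ has rank one, so $\kappa(G)\le n-2\le\mu(G)+1$. Since $\rotdim(G)$ is an integer, \eqref{eq:sandwich} gives $\rotdim(G)=\mu(G)$.\qed

\end{document}
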